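# On the Stability Gap of Learned Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster that is fed its own predictions evolves in a larger space than the system it imitates. It can be unstable in the extra directions even when its one-step error is zero. Berry and Das called the unavoidable excess in its top Lyapunov exponent the *stability gap* and bounded it by a positive quantity. We determine the gap exactly for every non-atomic ergodic measure. It can be positive, but it vanishes for delay models with one redundant delay, and for non-expanding reservoirs that are driven by chaos and satisfy a rank condition at one point. The proof uses the gradient of the readout normal to the data manifold, which the data leave free, as a feedback gain. For the usual forecasting loop we also find the best rate of transverse contraction that can hold on all orbits at once. Finally, we show that contracting reservoirs are stabilised by a zero normal gradient, which is the value that Bayesian averaging selects. This gives a Gaussian process readout that learns a hyperbolic attractor, possibly fractal, from a finite trajectory with no spurious unstable direction.

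## I. Introduction

Autoregressive models and reservoir computers learn a dynamical system in two stages. The observations first drive a state vector, which settles on a low-dimensional copy of the true phase space. A readout is then fitted to predict the next observation from that state, and long forecasts are made by feeding the predictions back.

Training constrains the readout only on the embedded copy. The closed loop therefore has *spurious* Lyapunov exponents in the transverse directions, and these may exceed all the true ones. Berry and Das [3], [4] asked how much of this instability remains for the best readout with zero error, and called the excess the stability gap. They proved that it is non-negative. For non-expanding state maps they gave a strictly positive upper bound, which depends on the distortion of the embedding and on a retraction onto it. These bounds do not decide whether learning must amplify errors faster than the true system does. Their survey describes estimating or controlling the extra exponents as "an extremely challenging task" [4].

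We answer the question with an idea from adversarial robustness. Bortolussi et al. [6] observed that a model with zero loss on a data manifold can have any gradient normal to it. They also showed that, on a flat manifold, Bayesian averaging cancels this gradient. In a closed loop the normal gradient acts as a feedback gain. The first observation thus turns the stability gap into a control problem, and the second supplies a stabilising gain that can be learned.

Our contributions are:

- An exact formula for the stability gap of every non-atomic ergodic measure, with no hyperbolicity or contraction assumption (Theorem 1).
- An exact formula for the best uniform transverse rate of the usual forecasting loop (Theorem 2).
- A proof that a zero normal gradient stabilises every contracting reservoir (Theorem 3), and a finite-data guarantee for a readout built from local Gaussian processes (Theorem 4).

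Section II fixes the setting, and Section III relates normal gradients to spurious exponents. Section IV computes the gap and Section V treats learning. Section VI discusses the scope of the results, and Section VII works through an example.

### A. Related Work

Dechert and Gençay [7] showed that embedded dynamics retain the true exponents and can acquire larger spurious ones. Sauer, Tempkin and Yorke [18] identified the spurious values produced by local least squares. Lu, Hunt and Ott [15] singled out transverse stability as the condition for a reservoir to reproduce an attractor. Its dependence on the reservoir and on training has been studied numerically [11], [19], [21].

Embedding theorems for reservoirs appear in [9], [10]. Hart, Hook and Dawes [10] also give an existence theorem for a readout with an attracting, conjugate copy of a structurally stable system, for a reservoir enlarged by random features. This is the closest precedent for Theorems 2–4. Theorems 2 and 3 need no structural stability, and Theorem 2 is necessary and sufficient. Theorem 4 concerns an explicit estimator whose data lie only on the attractor.

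Several tools are borrowed. Reachable and unobservable subspaces and deadbeat control are classical [22], as is Riccati stabilisation of time-varying systems [2], [12]. Perturbing a cocycle on a tower and then invoking semicontinuity follows Bochi [5]. The extension lemma used in [6] comes from [1]. Local linear forecasting and its regularised versions are due to [8] and [14].

## II. Background

### A. Reconstructed Systems

Let $f$ be a $C^1$ diffeomorphism of an $m$-dimensional manifold $\Omega$, observed through a $C^1$ map $\phi:\Omega\to\mathbb R^d$. Following [3], we are given a $C^1$ state map $g:\mathbb R^d\times\mathbb R^L\to\mathbb R^L$ and a $C^1$ embedding $\Phi:\Omega\to\mathbb R^L$ such that $\Phi\circ f=g\circ(\phi,\Phi)$. We assume that $\mathcal M=\Phi(\Omega)$ is closed.

For a reservoir, $\Phi$ is the synchronisation map. For a delay line of length $q$,
$$g(u,y)=(u,y_1,\dots,y_{q-1}),\qquad \Phi=(\phi\circ f^{-1},\dots,\phi\circ f^{-q}).$$
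We identify $\Omega$ with $\mathcal M$, so that
$$f(x)=g(\phi(x),x),\qquad x\in\mathcal M. \tag{1}$$

There are two ways to close the loop with a $C^1$ readout $\mathbb R^L\to\mathbb R^d$.

- The *direct loop* is $F_r(y)=g(r(y),y)$. The readout $r$ is *exact* if $r=\phi$ on $\mathcal M$. This is the usual forecasting loop.
- The *delayed loop* is $\Psi_w(u,y)=(w(y),g(u,y))$. The readout $w$ is *exact* if $w=\phi\circ f$ on $\mathcal M$. This is the system of Berry and Das.

With exact readouts, the two loops reproduce $f$ on $\mathcal M$ and on $\{(\phi(x),x):x\in\mathcal M\}$ respectively.

Let $T_x$ be the tangent space of $\mathcal M$ at $x$, let $P_x$ be the orthogonal projection onto it, and put $P_x^\perp=I-P_x$. Define
$$A_x=\partial_yg(\phi(x),x),\quad B_x=\partial_ug(\phi(x),x),\quad C_x=D\phi(x)P_x,\quad J_x=A_x+B_xC_x .$$
Differentiating (1) shows that $J_x=Df(x)$ on $T_x$. We also write
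$$\bar A_x=P_{fx}^\perp J_x=P_{fx}^\perp A_xP_x^\perp,\qquad \bar B_x=P_{fx}^\perp B_x,\qquad Q_x=C_{fx}B_x. \tag{2}$$

### B. Lyapunov Exponents

Fix an ergodic invariant probability measure $\mu$ with compact support $X\subset\mathcal M$. A *cocycle* is a bounded Borel family of square matrices $S_x$, $x\in X$. Put $S^{(n)}_x=S_{f^{n-1}x}\cdots S_x$. By the subadditive ergodic theorem, for almost every $x$,
$$\lambda(S):=\inf_n\frac1n\int\log\|S^{(n)}\|\,d\mu=\lim_n\frac1n\log\|S_x^{(n)}\|\in[-\infty,\infty).$$

A Borel family of subspaces $V_x$ is *invariant* if $S_xV_x\subset V_{fx}$. Its dimension may vary with $x$. Writing $\Pi_x$ for the orthogonal projection onto $V_x$, we define the restriction $(S|V)_x=S_x\Pi_x$ and the quotient $(S/V)_x=\Pi_{fx}^\perp S_x$. The following facts are standard.

**Lemma 1.**

1. If uniformly bounded cocycles $S_k$ converge to $S$ almost everywhere, then $\limsup_k\lambda(S_k)\le\lambda(S)$.
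2. If $V$ is invariant, then $\lambda(S)=\max\{\lambda(S|V),\lambda(S/V)\}$.
3. If some $S^{(n)}$ vanishes on a set of positive measure, then $\lambda(S)=-\infty$.

*Proof.* Parts 1 and 3 follow from the infimum formula, with the reverse Fatou lemma for part 1. In part 2, the $n$-step products of the restriction and the quotient are $S_x^{(n)}\Pi_x$ and $\Pi^\perp_{f^nx}S_x^{(n)}$, which gives "$\ge$". Conjugating by $\delta\Pi+\Pi^\perp$ preserves $\lambda(S)$ and multiplies the off-diagonal block by $\delta$. Letting $\delta\to0$ and applying part 1 gives "$\le$". ∎

### C. The Stability Gap

For an exact readout, the Jacobian of either loop preserves the tangent spaces of the embedded copy of $f$. The *spurious exponents* are those of the quotient cocycle. We denote the largest by $\sigma(r)$ for the direct loop and by $\sigma_{\rm del}(w)$ for the delayed loop.

Let $\lambda_1$ be the top exponent of $(f,\mu)$. By Lemma 1, $\lambda(D\Psi_w)=\max\{\lambda_1,\sigma_{\rm del}(w)\}$.

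**Definition 1** ([3]). The *stability gap* is $\inf_w\lambda(D\Psi_w)-\lambda_1$, where $w$ ranges over exact readouts.

## III. Normal Gradients and Spurious Exponents

On $\mathcal M$, an exact readout of the direct loop has $Dr=C+G$, where $G=Dr\,P^\perp$ is its *normal gradient*. More generally, we call any bounded Borel family $G_x\in\mathbb R^{d\times L}$ with $G_xP_x=0$ a *gain*. A gain defines two cocycles,
$$N^G_x=\bar A_x+\bar B_xG_x,\qquad Q^G_x=Q_x+G_{fx}\bar B_x. \tag{3}$$
Since $DF_r=J+BG$ on $\mathcal M$, we have $\sigma(r)=\lambda(N^G)$. The second cocycle describes the effect of the delay.

**Lemma 2.**

1. For every exact $w$, $\sigma_{\rm del}(w)$ is the top exponent of a cocycle on $\mathbb R^d\times T^\perp$ of the form
$$(e,\xi)\mapsto(-Q_xe+K_x\xi,\ \bar B_xe+\bar A_x\xi). \tag{4}$$
2. If $r$ is exact with normal gradient $G$, then $w=r\circ F_r$ is exact and $\sigma_{\rm del}(w)=\max\{\lambda(N^G),\lambda(Q^G)\}$.

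*Proof.* The Jacobian of $\Psi_w$ is $(a,v)\mapsto(Dw\,v,\ Ba+Av)$. For a gain $G$, replace $a$ by $e=a-(C_x+G_x)v$. This change of coordinates and its inverse are bounded on $X$, and the tangent space of the embedded copy becomes $\{0\}\times T_x$. The Jacobian now reads
$$v'=(J_x+B_xG_x)v+B_xe,\qquad e'=Dw(x)v-(C_{fx}+G_{fx})v'.$$

For part 1, take $G=0$. Exactness gives $Dw(x)=C_{fx}J_x$ on $T_x$, so the quotient is (4) with $K_x=Dw(x)-C_{fx}J_x$.

For part 2, the chain rule gives $Dw(x)=(C_{fx}+G_{fx})(J_x+B_xG_x)$, so $e'=-Q_x^Ge$. The quotient is triangular with diagonal blocks $-Q^G$ and $N^G$, and Lemma 1 applies. ∎

### A. Freedom of the Normal Gradient

Exactness places no restriction on a continuous gain. This is a $C^1$ form of the extension lemma in [1], [6].

**Lemma 3.** Every continuous gain on a compact subset of $\mathcal M$ is, on that set, the normal gradient of an exact readout.

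*Proof.* Extend $G$ continuously to $\mathcal M$ by Tietze's theorem, and multiply it on the right by $P^\perp$. Since $\mathcal M$ and $\phi$ are $C^1$, both $P_x^\perp(y-x)$ and $\phi(y)-\phi(x)-C_x(y-x)$ are $o(|y-x|)$, uniformly on compact subsets of $\mathcal M$. Hence
$$\phi(y)-\phi(x)-(C_x+G_x)(y-x)=o(|y-x|).$$
Whitney's extension theorem [20] states that continuous data on a closed set that satisfy this condition are the value and derivative of a $C^1$ function on $\mathbb R^L$. ∎

In particular, zero error is compatible with arbitrarily strong instability.

**Proposition 1.** Let $d=1$, and suppose $\bar B_x\ne0$ on $X$. For every real $\ell$ there are exact readouts $r_+$ and $r_-$ with opposite normal gradients on $X$ and with $\sigma(r_\pm)\ge\ell$.

*Proof.* Put $n_{fx}=\bar B_x/|\bar B_x|$, $\alpha=\max_X\|\bar A\|$ and $G_x=\pm t\,n_x^{\top}/|\bar B_x|$ with $t>6\alpha$. Then $N_x^G=\bar A_x\pm t\,n_{fx}n_x^\top$. If $|\xi|\le2|n_x\cdot\xi|$, the image $\xi'$ satisfies
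$$|n_{fx}\cdot\xi'|\ge(t-2\alpha)|n_x\cdot\xi|,\qquad |\xi'|\le(t+2\alpha)|n_x\cdot\xi|\le 2|n_{fx}\cdot\xi'|.$$
Iterating gives $\lambda(N^G)\ge\log(t-2\alpha)$. Take $t$ large and apply Lemma 3. ∎

## IV. The Value of the Stability Gap

Two kinds of error are beyond the reach of any gain. Some normal displacements cannot be corrected through the input. Some input errors move the state only along $\mathcal M$, where the readout is already prescribed.

**Definition 2.** Put $V^0_x=\{0\}$ and
$$V^{k+1}_{fx}=\bar A_xV^k_x+\operatorname{ran}\bar B_x,\qquad U^k_x=\{e\in\mathbb R^d:\ \bar B_{f^jx}Q^{(j)}_xe=0\ \text{ for }0\le j<k\}.$$
The spaces $V_x^k\subset T_x^\perp$ increase to a limit $V_x$, and the spaces $U_x^k$ decrease to a limit $U_x$. The family $V$ is invariant under $\bar A$, and $U$ is invariant under $Q$. The *unreachable* and *hidden* exponents are
$$\lambda_{\rm unr}=\lambda(\bar A/V),\qquad \lambda_{\rm hid}=\lambda(Q|U).$$

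Neither exponent involves a readout. They are the only obstructions.

**Theorem 1.** If $\mu$ is non-atomic, then, with infima over exact readouts,
$$\inf_r\sigma(r)=\lambda_{\rm unr},\qquad \inf_w\sigma_{\rm del}(w)=\max\{\lambda_{\rm unr},\lambda_{\rm hid}\}.$$
Consequently,
$$\text{stability gap}=\max\{0,\ \lambda_{\rm unr}-\lambda_1,\ \lambda_{\rm hid}-\lambda_1\}. \tag{5}$$

*Proof.* **Lower bounds.** We have $\operatorname{ran}\bar B_x\subset V_{fx}$ and $U_x\subset\ker\bar B_x$. For every gain $G$, it follows that $V$ is $N^G$-invariant, $U$ is $Q^G$-invariant, and
$$N^G/V=\bar A/V,\qquad Q^G|U=Q|U. \tag{6}$$
Thus $\sigma(r)\ge\lambda_{\rm unr}$. For the cocycle (4), the family $U\times\{0\}$ is invariant with restriction $-Q|U$, and $\mathbb R^d\times V$ is invariant with quotient $\bar A/V$. Thus $\sigma_{\rm del}(w)\ge\max\{\lambda_{\rm unr},\lambda_{\rm hid}\}$. These bounds hold for atomic measures too.

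For the upper bounds, we construct a measurable gain that removes all other growth in finitely many steps, and then approximate it.

**Step 1: a tower.** Monotone sequences of subspaces stabilise. For some $k\ge1$, both $\{V^k=V\}$ and $\{U^k=U\}$ therefore have measure greater than $1/2$. The set $Y_0$ of points $x$ for which $f^kx$ lies in both sets has positive measure.

Since $\mu$ is ergodic and non-atomic, almost every point is non-periodic. Intersect $Y_0$ with a small ball around a non-periodic point in the support of $\mu|_{Y_0}$. This gives a set $Y$ of positive measure such that $Y,fY,\dots,f^{2k}Y$ are disjoint. Fix $x\in Y$ and write $x_j=f^jx$.

**Step 2: removing reachable displacements.** Put $W_k=\{0\}$ and, for $j=k-1,\dots,0$,
$$W_j=\{\xi\in T_{x_j}^\perp:\ \bar A_{x_j}\xi\in W_{j+1}+\operatorname{ran}\bar B_{x_j}\}.$$
For $\xi\in W_j$, let $G_{x_j}\xi$ be the vector $u$ of least norm such that $\bar A_{x_j}\xi+\bar B_{x_j}u\in W_{j+1}$. This is linear in $\xi$. Set $G_{x_j}=0$ on $W_j^\perp$, which contains $T_{x_j}$. Then $N^G_{x_j}W_j\subset W_{j+1}$.

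Unwinding the recursion gives $W_0=\{\xi\in T_x^\perp:\bar A_x^{(k)}\xi\in V^k_{x_k}\}$. Since $V^k_{x_k}=V_{x_k}$ and $V$ is invariant, $V_x\subset W_0$. Hence
$$(N^G)^{(k)}_xV_x=\{0\}\qquad(x\in Y). \tag{7}$$

**Step 3: removing visible input errors.** Put $H_k=\mathbb R^d$ and, for $j=k,\dots,2k-1$,
$$H_{j+1}=Q_{x_j}(H_j\cap\ker\bar B_{x_j}).$$
Let $H_j'$ be the orthogonal complement of $H_j\cap\ker\bar B_{x_j}$ in $H_j$. The map $\bar B_{x_j}$ is injective on $H_j'$, so we may define
$$G_{x_{j+1}}\bar B_{x_j}e=-Q_{x_j}e\qquad(e\in H_j').$$
Set $G_{x_{j+1}}=0$ on $(\bar B_{x_j}H_j')^\perp$, which contains $T_{x_{j+1}}$.

Now $Q^G_{x_j}$ vanishes on $H_j'$ and equals $Q_{x_j}$ on $\ker\bar B_{x_j}$. Therefore $Q^G_{x_j}H_j=H_{j+1}$. By induction on $i$, we also have $H_{k+i}=Q^{(i)}_{x_k}U^i_{x_k}$. Since $U^k_{x_k}=U_{x_k}$,
$$(Q^G)^{(k)}_{x_k}\mathbb R^d\subset U_{x_{2k}}\qquad(x\in Y). \tag{8}$$

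**Step 4: approximation.** Steps 2 and 3 define $G$ on different levels of the tower. They use only images, kernels and pseudo-inverses, so $G$ is Borel. Shrink $Y$, keeping its measure positive, so that $G$ is bounded on the tower. Put $G=0$ everywhere else.

By (7), (8) and Lemma 1(3), we have $\lambda(N^G|V)=\lambda(Q^G/U)=-\infty$. Equation (6) and Lemma 1(2) then give
$$\lambda(N^G)=\lambda_{\rm unr},\qquad\lambda(Q^G)=\lambda_{\rm hid}.$$
By Lusin's theorem, there are uniformly bounded continuous maps $G_n$ on $X$ that converge to $G$ almost everywhere. Replacing $G_n$ by $G_nP^\perp$ makes them gains. Lemma 3 realises them by exact readouts $r_n$. Lemmas 1(1) and 2(2) now yield
$$\limsup_n\sigma(r_n)\le\lambda_{\rm unr},\qquad\limsup_n\sigma_{\rm del}(r_n\circ F_{r_n})\le\max\{\lambda_{\rm unr},\lambda_{\rm hid}\}.\qquad∎$$

The number $\lambda(A)$ is the *conditional Lyapunov exponent* of the driven reservoir. It is at most zero when $g$ is non-expanding in the state.

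**Corollary 1.** Let $\mu$ be non-atomic.

1. Suppose $\lambda(A)\le\lambda_1$, and suppose $\bar B_x$ is injective at one point of $X$. Then the stability gap is zero. If $\lambda(A)<\lambda_1$, some readout attains it.
2. Consider a delay line of length $q$ for which $q-1$ delays already give an immersion. Then the gap is zero, and all spurious exponents can be made smaller than any prescribed number.

*Proof.* The family $T\oplus V$ is $J$-invariant, and $\operatorname{ran}B_x\subset T_{fx}\oplus V_{fx}$. It is therefore invariant under $A=J-BC$, with quotient $\bar A/V$. Hence $\lambda_{\rm unr}\le\lambda(A)$.

Injectivity of $\bar B_x$ is an open condition and $X$ is the support of $\mu$. So $U_x=\{0\}$ on a set of positive measure, and $\lambda_{\rm hid}=-\infty$. Part 1 follows from Theorem 1.

For a delay line, $A$ is a constant nilpotent matrix, so $\lambda(A)=-\infty$. If $Be=(e,0,\dots,0)$ is tangent to $\mathcal M$, then it is the image under $D\Phi$ of a vector on which the last $q-1$ delays have zero derivative. That vector is zero, so $e=0$. Thus $\bar B$ is injective, and both obstructions equal $-\infty$. ∎

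### A. Extension to All Orbits

Theorem 1 concerns the typical orbits of one measure. For the direct loop, a single readout can handle all orbits. Given a compact set $\Lambda\subset\mathcal M$ with $f(\Lambda)=\Lambda$, and an exact $r$ with normal gradient $G$, let
$$\bar\sigma(r)=\lim_n\frac1n\log\max_{x\in\Lambda}\|(N^G)^{(n)}_x\|.$$

**Theorem 2.** We have $\inf_r\bar\sigma(r)=\sup_\nu\lambda_{\rm unr}(\nu)$, where $\nu$ ranges over all ergodic measures on $\Lambda$. In particular, some exact readout contracts normal displacements at a uniform exponential rate if and only if this supremum is negative.

*Proof.* The lower bound in Theorem 1 gives "$\ge$". Fix a real number $c$ above the supremum. Multiply $\bar A$ and $\bar B$ by $e^{-c}$, so that the supremum becomes negative. Consider the control system on $T^\perp$ given by
$$\xi_{j+1}=\bar A_{f^jx}\xi_j+\bar B_{f^jx}u_j .$$

Let $a_n(x)$ be the infimum of the norm of $\xi_0\mapsto\xi_n$ over controls $u_0,\dots,u_{n-1}$ that are linear in $\xi_0$. As an infimum of continuous functions, $a_n$ is upper semicontinuous. Concatenating controls shows that it is submultiplicative.

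The controls can add exactly the vectors of $V^n_{f^nx}$ to $\xi_n$. Hence $a_n(x)=\|(\bar A/V)_x^{(n)}\|$ whenever $V^n_{f^nx}=V_{f^nx}$. For an ergodic $\nu$, some set $\{V^k=V\}$ has positive measure, so almost every $x$ has infinitely many such $n$. Therefore $n^{-1}\log a_n\to\lambda_{\rm unr}(\nu)$ almost everywhere.

We use the semi-uniform subadditive theorem [16, Appendix A]. It states that upper semicontinuous subadditive functions $b_n$ with values in $[-\infty,\infty)$, over a continuous map of a compact metric space, satisfy
$$\inf_n\frac1n\sup_xb_n(x)=\sup_{\nu\text{ ergodic}}\inf_n\frac1n\int b_n\,d\nu .$$
Taking $b_n=\log a_n$ gives an $n$ with $a_n<1/2$ on $\Lambda$. Controls that achieve this at one point also achieve it nearby. By compactness they can be chosen uniformly bounded. Repeating them in blocks of length $n$ gives a constant $\gamma$ such that
$$|\xi|^2\le p_x(\xi):=\inf_{(u_j)}\sum_{j\ge0}\big(|\xi_j|^2+|u_j|^2\big)\le\gamma|\xi|^2,\qquad\xi_0=\xi .$$

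Let $p^t_x$ be the optimal cost over $0\le j<t$. The Riccati recursion shows that it is a quadratic form depending continuously on $x$. Along its minimiser, some $j<t$ has $|\xi_j|^2\le\gamma|\xi|^2/t$. Switching to an infinite-horizon control at that time gives
$$p^t_x(\xi)\le p_x(\xi)\le p^t_x(\xi)+\gamma^2|\xi|^2/t.$$
So $p_x$ is also a continuous quadratic form, and
$$p_x(\xi)=\min_u\{|\xi|^2+|u|^2+p_{fx}(\bar A_x\xi+\bar B_xu)\}.$$
The minimiser $u=G_x\xi$ defines a continuous gain with $p_{fx}(N^G_x\xi)\le(1-1/\gamma)p_x(\xi)$. Undoing the scaling and applying Lemma 3 gives an exact $r$ with $\bar\sigma(r)\le c$. ∎

## V. Stability via Bayesian Averaging

The gains above are computed from the true dynamics. When the reservoir contracts, the zero gain is already stabilising. This case includes delay lines: multiplying the $j$th delay by $\rho^{j-1}$ makes the state map $\rho$-Lipschitz in $y$, for any chosen $\rho\in(0,1)$.

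**Theorem 3.** Suppose $g$ is $\rho$-Lipschitz in $y$, with $\rho<1$.

1. Every exact readout with zero normal gradient on $\Lambda$ has $\bar\sigma(r)\le\log\rho$.
2. If $r(y)=\phi(\pi(y))$, where $\pi(y)$ is any nearest point of $\mathcal M$ to $y$, then $\operatorname{dist}(F_r(y),\mathcal M)\le\rho\operatorname{dist}(y,\mathcal M)$ for all $y\in\mathbb R^L$.

*Proof.* For part 1, (2) and (3) give $\|N^0_x\|=\|P_{fx}^\perp A_xP_x^\perp\|\le\rho$. For part 2, put $x=\pi(y)$. By (1),
$$|F_r(y)-f(x)|=|g(\phi(x),y)-g(\phi(x),x)|\le\rho|y-x|.\qquad∎$$

The readout in part 2 may be discontinuous away from $\mathcal M$. Part 1 shows that, for a contracting reservoir, the average of the two unstable readouts in Proposition 1 is transversally stable along $X$.

A Gaussian process posterior mean performs this cancellation exactly when the data lie in a subspace [6, Theorem 1]. We now use it at small scales, where a curved manifold is nearly flat.

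### A. Learning from a Finite Trajectory

Assume that $f,\phi,g$ and $\mathcal M$ are $C^2$. Let $\Lambda$ be an infinite, transitive hyperbolic attractor with splitting $T=E^u\oplus E^s$, and suppose $\|A_x\|\le\rho<1$ on $\Lambda$. We use these standard facts [13], [17]:

- Local stable and unstable manifolds are uniformly $C^2$, and the unstable ones lie in $\Lambda$.
- The map $f|_\Lambda$ is expansive and has local product structure and dense periodic points.
- For small $\delta$, every $\delta$-pseudo-orbit in $\Lambda$ is within $O(\delta)$ of an orbit in $\Lambda$.

**Definition 3.** The attractor is *thick* if there is $\kappa\in(0,1]$ with the following property. For all sufficiently small $h$, all $x\in\Lambda$ and all unit vectors $e\in T_x$, some $z\in\Lambda$ satisfies $|z-x|\le h$ and $|e\cdot(z-x)|\ge\kappa h$.

Thickness holds when $\Lambda=\mathcal M$. The next lemma shows that it also holds for fractal attractors on surfaces, such as the Plykin attractor.

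**Lemma 4.** If $\dim E^s=1$, then $\Lambda$ is thick.

*Proof.* The local stable manifold of each $x\in\Lambda$ contains another point of $\Lambda$. Otherwise, by local product structure, a neighbourhood of $x$ in $\Lambda$ would lie in one unstable disc. That disc would contain two distinct periodic points, which is impossible. By local product structure and compactness, the second point can be chosen at a distance from $x$ that is bounded below uniformly.

Choose such a point for $f^{-k}x$ and apply $f^k$. Bounded distortion on the one-dimensional stable leaves puts its image at a distance from $x$ comparable to $\ell_k=\|Df^k|E^s_{f^{-k}x}\|$. We have $\ell_0=1$ and $\ell_k\to0$, and $\ell_{k+1}/\ell_k$ is bounded below. So for every small $h$ there is a point of $\Lambda$ at distance between $c'h$ and $h$ from $x$, in a direction within $O(h)$ of $E_x^s$.

The unstable disc supplies such points in every direction of $E^u_x$. The angle between the two bundles is bounded below, which proves the claim. ∎

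**The data.** We are given pairs $(y_i,u_i)$ with $|y_i-x_i|+|u_i-\phi(x_i)|\le h^2$ for some $x_i\in\Lambda$. Every point of $\Lambda$ is assumed to lie within $\kappa h/8$ of some $y_i$. A long enough segment of a dense forward orbit provides such data. The tolerance $h^2$ allows for incomplete synchronisation and small noise.

**The estimator.** Keep a maximal $\kappa h/8$-separated subset of the $y_i$. Around each retained point, fit the Gaussian process
$$y\mapsto u_i+R(y-y_i),$$
where $R$ has independent standard normal entries. Condition it on the retained pairs with $|y_j-y_i|\le2h$, using observation variance $h^3$. Let $\hat R_i$ be the posterior mean of $R$.

Fix a smooth function $\beta\ge0$ that equals one on the ball of radius $2$ and vanishes outside the ball of radius $3$. Define
$$\psi_i(y)=\frac{\beta((y-y_i)/h)}{\sum_j\beta((y-y_j)/h)},\qquad \hat r(y)=\sum_i\psi_i(y)\big[u_i+\hat R_i(y-y_i)\big],\qquad \hat F=F_{\hat r}.$$
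These maps are defined near $\Lambda_h$, the closed $h$-neighbourhood of $\Lambda$ in $\mathbb R^L$. The estimator does not use $m$ or the tangent spaces.

**Theorem 4.** Let $\Lambda$ be thick. There is $c\in(0,1)$ such that the following hold for all sufficiently small $h$, with constants independent of $h$ and the data.

1. There is a homeomorphism $\Theta$ from $\Lambda$ onto the space of two-sided $\hat F$-orbits in $\Lambda_{ch}$, with the product topology. It conjugates $f$ to the shift, and $\sup_{n\in\mathbb Z}|\Theta(x)_n-f^nx|=O(h^2)$.
2. Orbits starting in $\Lambda_{ch}$ remain in $\Lambda_h$ and converge uniformly to $\hat\Lambda=\{\Theta(x)_0:x\in\Lambda\}$.
3. For every ergodic measure on $\Lambda$, the corresponding measure on $\hat\Lambda$ has exactly $\dim E^u$ positive exponents. Their sum is within $O(h)$ of the true sum. All other exponents lie below a fixed negative number.

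*Proof.* **Step 1: the posterior mean removes the normal gradient.** Fix a retained index $i$. Let $Y$ and $Z$ have columns $(y_j-y_i)/h$ and $(u_j-u_i)/h$, over the neighbours $j$. By separation, the number of columns is bounded. Put $\Sigma=YY^\top+hI$, so that $\hat R_i=ZY^\top\Sigma^{-1}$.

Write $C=C_{x_i}$ and $Y_\parallel=P_{x_i}Y$. Taylor's theorem gives
$$Y-Y_\parallel=O(h),\qquad Z-CY=O(h).$$
The retained points are $\kappa h/4$-dense in $\Lambda$. Thickness therefore gives $|Y^\top e|\ge\kappa/2$ for every unit vector $e\in T_{x_i}$. So $Y_\parallel$ has range $T_{x_i}$, and its non-zero singular values are at least $\kappa/2$.

It follows that each singular value $s$ of $Y$ is either at least $\kappa/4$ or $O(h)$. In both cases $s/(s^2+h)=O(1)$, so $Y^\top\Sigma^{-1}=O(1)$.

Since $C=CP_{x_i}$, we can write $C=C'Y_\parallel^\top=C'Y^\top+O(h)$ with $C'$ bounded. As $\|\Sigma^{-1}\|\le1/h$, this gives $C\Sigma^{-1}=O(1)$. Therefore
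$$\hat R_i-C=(Z-CY)Y^\top\Sigma^{-1}-hC\Sigma^{-1}=O(h). \tag{9}$$

**Step 2: gluing.** Let $x\in\Lambda$ and $|y-x|\le h$. By (9), each local model active at $y$ has value $\phi(x)+C_x(y-x)+O(h^2)$ and slope $C_x+O(h)$. Also $\sum_i\nabla\psi_i=0$ and $\sum_i|\nabla\psi_i|=O(1/h)$. Hence $\hat r$ obeys the same two estimates, and
$$\hat F(x)=f(x)+O(h^2),\qquad D\hat F(y)=J_x+O(h)\qquad(x\in\Lambda,\ |y-x|\le h). \tag{10}$$

**Step 3: hyperbolicity in the ambient space.** With respect to $\mathbb R^L=E^u\oplus(E^u)^\perp$, write
$$J=\begin{pmatrix}J_{11}&J_{12}\\0&J_{22}\end{pmatrix}.$$
The block $J_{11}$ expands uniformly. The block $J_{22}$ is itself triangular, with diagonal blocks $Df$ on $T/E^u$ and $\bar A$ on $T^\perp$. The first contracts uniformly by hyperbolicity, and the second has norm at most $\rho$. Thus $J_{22}^{(n)}$ decays at a uniform exponential rate. We can therefore choose continuous adapted norms in which $\|J_{11}^{-1}\|,\|J_{22}\|\le\theta<1$.

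For $x\in\Lambda$, define $(\mathcal L_x\xi)_n=\xi_{n+1}-J_{f^nx}\xi_n$ on $\ell^\infty(\mathbb Z,\mathbb R^L)$. This operator has an inverse bounded uniformly in $x$. Indeed, one solves for the second component by a geometric series over the past, and then for the first by a geometric series over the future.

**Step 4: continuing the true orbits.** A sequence $(f^nx+\xi_n)$ is an $\hat F$-orbit exactly when $\xi=\mathcal L_x^{-1}\mathcal E(\xi)$, where
$$\mathcal E(\xi)_n=\hat F(f^nx+\xi_n)-f^{n+1}x-J_{f^nx}\xi_n .$$
By (10), $\mathcal E(0)=O(h^2)$ and $\mathcal E$ is $O(h)$-Lipschitz on the ball of radius $h$. There is thus a unique fixed point in that ball, and it has norm $O(h^2)$. Call the resulting orbit $\Theta(x)$.

Uniqueness shows that $\Theta(fx)$ is the shift of $\Theta(x)$. It also gives continuity, because any coordinatewise limit of $\Theta(x')$ as $x'\to x$ is an orbit within $O(h^2)$ of $(f^nx)$. Expansivity gives injectivity.

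**Step 5: attraction and surjectivity.** Fix $k$ with $\|J_{22}^{(k)}\|\le1/2$ in the Euclidean norm. Fix $c$ with $c\|J^{(j)}\|\le1/2$ for $0\le j\le k$. Let $y\in\Lambda_{ch}$, and let $x\in\Lambda$ be a nearest point. Induction using (10) gives
$$\hat F^j(y)=f^jx+J_x^{(j)}(y-x)+O(h^2),\qquad 0\le j\le k,$$
and shows that each iterate stays within $h$ of $f^jx$.

The $E^u$-component of $J_x^{(k)}(y-x)$ is $O(h)$. Moving along the unstable disc of $f^kx$, which lies in $\Lambda$, absorbs this component up to $O(h^2)$. Hence
$$\operatorname{dist}(\hat F^ky,\Lambda)\le\tfrac12\operatorname{dist}(y,\Lambda)+O(h^2).$$
For small $h$ the right side is at most $ch$, so the estimate can be iterated. Forward orbits stay in $\Lambda_h$, and after a uniform time they stay within $O(h^2)$ of $\Lambda$.

A two-sided orbit in $\Lambda_{ch}$ therefore lies within $O(h^2)$ of $\Lambda$ at all times. By (10), its nearest points form an $O(h^2)$-pseudo-orbit of $f$. Shadowing and the uniqueness in Step 4 show that the orbit equals some $\Theta(x)$. So $\Theta$ is a continuous bijection from a compact space, which proves part 1.

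If $z_l\in\Lambda_{ch}$ and $n_l\to\infty$, a diagonal argument places every limit point of $\hat F^{n_l}z_l$ on such a two-sided orbit. This proves part 2.

**Step 6: exponents.** The cocycle $\hat J_x=D\hat F(\Theta(x)_0)$ equals $J_x+O(h)$. Consider continuous families of linear maps $\Gamma_x:E_x^u\to(E_x^u)^\perp$, and the graph transform
$$\Gamma'_{fx}=(\hat J_{21}+\hat J_{22}\Gamma_x)(\hat J_{11}+\hat J_{12}\Gamma_x)^{-1}.$$
It moves zero by $O(h)$. On a ball of radius $O(h)$ it has Lipschitz constant $\theta^2+O(h)$. It therefore has a fixed point $\Gamma=O(h)$.

On the graph of $\Gamma$, the cocycle acts as $J_{11}+O(h)$, which expands uniformly. On the quotient it acts as $J_{22}+O(h)$, which contracts uniformly. The sum of the positive exponents is the integral of $\log|\det(J_{11}+O(h))|$. This proves part 3. ∎

**Remark 1.** The prior is what makes (9) hold. Curvature can give $Y$ singular values of order $h$. Unregularised least squares divides residuals of order $h$ by these values, and can leave a normal gradient of order one however dense the data are. This is the mechanism behind the spurious exponents of [18].

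## VI. Consequences and Limitations

- For a chaotic system and a non-expanding state map, only the hidden exponent can make the gap positive. One point at which the input directions are independent of the tangent space rules this out.
- Formula (5) covers every ergodic measure except those on a periodic orbit. For those, we prove only that it is a lower bound. Section VII shows that the formula for $\inf_w\sigma_{\rm del}(w)$ can fail there.
- We require exactness on $\mathcal M$. If it is required only on $X$, the class of readouts grows and all our upper bounds remain valid.
- Theorems 1 and 2 describe the best possible readout. Only Theorem 4 is a learning guarantee, and it needs contraction, hyperbolicity and thickness. It does not cover the Lorenz attractor. Its conjugacy is between spaces of orbits, because $\hat F$ need not be invertible.
- Our readouts are nonlinear, as in [3]. A linear readout generally cannot have a prescribed normal gradient along a curved manifold.

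## VII. A Worked Example

Let $\zeta$ be a smooth function with $\zeta(t)=\frac{17}{4}t-\operatorname{sign}t$ for $|t|\ge\frac1{20}$. On $\mathcal M=\mathbb R^2$, take
$$\phi(y)=\zeta(y_1)-y_2,\qquad g(u,y)=(u,y_1),\qquad f(y)=(\phi(y),y_1).$$
For independent uniform signs $\varepsilon_n$, put $u_n=\frac4{15}\sum_{k\in\mathbb Z}4^{-|k|}\varepsilon_{n+k}$. Then
$$\varepsilon_nu_n\ge\tfrac4{45},\qquad u_{n+1}=\tfrac{17}{4}u_n-\varepsilon_n-u_{n-1}=\zeta(u_n)-u_{n-1}.$$
The law $\mu$ of $(u_0,u_{-1})$ is therefore invariant, ergodic, non-atomic and compactly supported. On its support, $Df$ is constant with eigenvalues $4$ and $1/4$. Thus $\lambda_1=\log4$.

**Two delays.** Here $\bar B=0$, $U=\mathbb R$ and $Q=17/4$. By (5), the stability gap is exactly $\log(17/16)>0$.

**Three delays.** Corollary 1(2) applies. The gap is zero, and the spurious exponents can be made arbitrarily negative.

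**A periodic measure.** Keep three delays, and consider the fixed point given by $\varepsilon_n\equiv1$. The Jacobian of $\Psi_w$ has trace zero for every $w$. Its two spurious eigenvalues therefore sum to $-17/4$. Hence $\sigma_{\rm del}(w)\ge\log(17/8)$ at this point, although $\lambda_{\rm unr}=\lambda_{\rm hid}=-\infty$. This shows that Theorem 1 needs non-atomicity for the delayed loop, and that Theorem 2 does not extend to that loop.

## VIII. Conclusions

For non-atomic measures, the stability gap is determined by two kinds of error: those the input cannot correct, and those that never move the state off the data manifold. Every other spurious exponent can be pushed down by choosing the normal gradient of the readout. For contracting reservoirs in the direct loop, a zero normal gradient suffices for transverse stability, and local Bayesian averaging learns it. Extending the learning guarantee beyond uniformly hyperbolic attractors remains open.
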